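# PCA of Probability Measures: Minimax Rates in the Sparse Sampling Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** PCA of $n$ probability measures, each known through $m$ samples, is usually carried out after a Hilbert space embedding. Gachon, Bigot and Cazelles bounded its excess risk by a parametric term plus the error made in embedding one empirical measure. We show that a weaker error suffices, and we determine the optimal exponent of $m$. For arbitrary random measures on a ball of $\mathbb R^d$, the excess risk is at most of order $n^{-1/2}+m^{-1/2}$ for the sliced Wasserstein embedding. For linearized optimal transport from a uniform reference measure on a convex body, it is at most $n^{-1/2}+m^{-\min\{1/2,\,2/(d+1)\}}$ up to logarithms. No eigengap or regularity is required. For a fixed number of components, both rates are minimax optimal up to logarithms, for all $n$ and $m$. In the sparse regime, the minimax error for the covariance operator is the square root of the minimax excess risk, again up to logarithms.

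## 1. Introduction

This paper concerns Principal Component Analysis (PCA) when each data point is a probability measure seen only through a sample. In flow cytometry, for instance, a patient is described by a distribution of cells, and one must decide how many cells per patient to keep.

We use the model of Gachon et al. (2026). Let $\mu_1,\dots,\mu_n$ be independent copies of a random probability measure $\mu$. Given these measures, we observe $m$ independent draws from each $\mu_i$, with empirical measure $\hat\mu_i$. An embedding $\Phi$ into a Hilbert space $\mathcal H$ gives vectors $\phi=\Phi(\mu)$, $\phi_i=\Phi(\mu_i)$ and $\hat\phi_i=\Phi(\hat\mu_i)$, and covariance operators
$$
\Sigma=\mathbb E[\phi\otimes\phi],\qquad \Sigma^n=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i,\qquad \hat\Sigma=\frac1n\sum_{i=1}^n\hat\phi_i\otimes\hat\phi_i .
$$
Let $\mathcal P_q$ be the set of orthogonal projectors of rank $q$, and let $\mathcal R(P)=\mathbb E\|\phi-P\phi\|^2$ be the reconstruction error. The excess risk of a data-dependent projector $\tilde P\in\mathcal P_q$ is
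$$
\mathcal E_q(\tilde P)=\mathbb E\,\mathcal R(\tilde P)-\min_{P\in\mathcal P_q}\mathcal R(P).
$$
Empirical PCA uses the projector $\hat P_{\le q}$ onto $q$ leading eigenvectors of $\hat\Sigma$. We write $\mathcal E_q^{\rm PCA}=\mathcal E_q(\hat P_{\le q})$.

For fixed $q$, Gachon et al. bound both $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}$ and $\mathcal E_q^{\rm PCA}$ by a multiple of $n^{-1/2}+r_m(\Phi)$, where $r_m(\Phi)^2=\mathbb E\|\hat\phi_1-\phi_1\|^2$. They prove that the covariance bound is optimal in the *dense regime*, where the first term dominates. We address the *sparse regime*, where the term in $m$ dominates.

### 1.1. Contributions

(i) We strengthen the excess risk bound of Gachon et al. (2026, Theorem 3.8). The error $\hat\phi_i-\phi_i$ only needs to be small when tested against embedded measures (Theorem 3.5).

(ii) We bound this weak error for the sliced Wasserstein (SW) and linearized optimal transport (LOT) embeddings of arbitrary measures on a ball (Theorem 3.3). Up to logarithms, this gives
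$$
\mathcal E_q^{\rm PCA}\lesssim\sqrt q\,\big(n^{-1/2}+m^{-2\alpha}\big),\qquad
\alpha=\begin{cases}1/4&\text{for SW},\\ \min\{1/4,\,1/(d+1)\}&\text{for LOT}.\end{cases}\tag{1}
$$
For SW, the earlier term $m^{-1/4}$ becomes $m^{-1/2}$. For LOT with $d\ge5$, the earlier term $m^{-1/d}$, which required smooth and strongly convex potentials, becomes $m^{-2/(d+1)}$ without that requirement.

(iii) For fixed $q$, no estimator improves on (1) by more than a logarithmic factor (Theorem 3.6).

(iv) The minimax covariance error is $n^{-1/2}+m^{-\alpha}$ up to logarithms, in every dimension (Theorem 3.4).

### 1.2. Related works

The closest subsequent work is Bourarach et al. (2026). On the real line, they show that the minimax covariance error for bounded quantile functions is $n^{-1/2}+m^{-1/2}+(m\log 2n)^{-1/4}$. For $d=1$, this is more precise than Theorem 3.4 in its logarithmic factors. Their targets are the barycenter and the covariance in dimension one, whereas we treat the excess risk and all dimensions. Our lower bound shares two devices with theirs: moment matching along an affine family of measures, and a sign coupling between two parts of the embedding. Moment matching for binomial mixtures appears earlier in Tian et al. (2017). The additional step here is a family of Brenier maps carrying many independent perturbations in a thin shell.

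For fully observed vectors, the excess risk of PCA is analyzed by Reiß & Wahl (2020). In distribution regression, Bachoc et al. (2023) improve the dependence on $m$ for nearly unbiased embeddings.

Bounds on $r_m$ for LOT follow from Manole et al. (2024) under regularity, and from stability estimates in general (Delalande & Mérigot, 2023; OpenAI, 2026). In a regular setting, González-Sanz et al. (2026) show that empirical potentials converge faster than their gradients. We need a weak estimate in which both the map and the test field may be discontinuous.

Our proof of that estimate interpolates the masses of a semi-discrete problem, as in Mérigot et al. (2020). It then uses a contact set argument in the spirit of the Alexandrov–Bakelman–Pucci method (Caffarelli & Cabré, 1995). The entropy bound is a volume-sensitive variant of that of Bronshtein (1976). Its tools are Macbeath regions (Ewald et al., 1970) paired with their polars, an idea we take from Arya et al. (2023) and Arya & Mount (2023).

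### 1.3. Notation

The set of probability measures on $\mathcal X\subseteq\mathbb R^d$ is $\mathcal M(\mathcal X)$. Unless specified, norms and inner products are those of the separable space $\mathcal H$ for vectors, and Hilbert–Schmidt (HS) for operators. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. We set $\Lambda_q(S)=\sup_{P\in\mathcal P_q}\langle S,P\rangle$, so that $\mathcal R(P)-\min\mathcal R=\Lambda_q(\Sigma)-\langle\Sigma,P\rangle$.

For a set $K$, we write $|K|$ for its volume, $|K|_{d-1}$ for its $(d-1)$-dimensional measure, $h_K$ for its support function and $K^\circ$ for its polar. The Legendre transform of $\Psi$ is $\Psi^*$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and the reference measure. In lower bounds they may also depend on $q$.

## 2. Background

Let $\Phi:\mathcal M(\mathcal X)\to\mathcal H$ be measurable. We define the *weak sampling error* by
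$$
w_m(\Phi)=\Big(\mathbb E\sup_{\nu\in\mathcal M(\mathcal X)}\big\langle\Phi(\nu),\hat\phi_1-\phi_1\big\rangle^2\Big)^{1/2}.
$$
Taking $\nu=\hat\mu_1$ and $\nu=\mu_1$ shows that
$$
r_m(\Phi)^2\le 2w_m(\Phi).\tag{2}
$$

### 2.1. Embeddings

**Kernel mean embedding (KME).** For a bounded positive definite kernel $k$, the vector $\Phi^{\rm KME}(\nu)=\int k(x,\cdot)\,d\nu(x)$ lies in the associated reproducing kernel Hilbert space.

**Linearized OT embedding.** Let $\rho$ be an absolutely continuous reference measure. The Brenier map $T_\nu$ is the unique gradient of a convex function that pushes $\rho$ to $\nu$. Then $\Phi^{\rm LOT}(\nu)=T_\nu-\mathrm{Id}\in L^2(\rho)$.

**Sliced Wasserstein embedding.** Let $F_{\nu,\theta}$ be the distribution function of $\theta\cdot X$ for $X\sim\nu$. Then $\Phi^{\rm SW}(\nu)(t,\theta)=F_{\nu,\theta}^{-1}(t)$, in the $L^2$ space of the uniform probability measure on $[0,1]\times\mathbb S^{d-1}$.

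## 3. Theoretical results

The general excess risk bound needs only the moment condition of Gachon et al.

**Assumption 3.1.** We have $\mathbb E\|\phi_1\|^4\le R$ and $\mathbb E\|\hat\phi_1\|^4\le R$.

Explicit rates are obtained in the following setting.

**Assumption 3.2.** The set $\mathcal X$ is the closed unit ball of $\mathbb R^d$. Either $\Phi=\Phi^{\rm SW}$, or $\Phi=\Phi^{\rm LOT}$ with $\rho$ uniform on a convex body $\Omega\subseteq\mathcal X$.

Assumption 3.2 implies Assumption 3.1 with $R=16$. Since the user chooses $\rho$, the only restriction on the data is bounded support. We write $\mathcal D$ for the class of all random probability measures on $\mathcal X$, and $\alpha$ is as in (1). All statements hold for every $n,m\ge1$.

### 3.1. The weak sampling error

**Theorem 3.3.** *Under Assumption 3.2, for every $\mu\in\mathcal D$,*
$$
w_m(\Phi^{\rm SW})\le m^{-1/2},\qquad w_m(\Phi^{\rm LOT})\le C\,m^{-2\alpha}\log^4(2m).
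$$

*Sketch of proof.* The SW bound reduces to a bound on distribution functions. For LOT, we differentiate the tested map along the segment from $\mu$ to $\hat\mu$. The derivative is $\int f\,d(\hat\mu-\mu)$, where $f$ solves a discrete elliptic equation. Monotonicity of the test field gives a one-sided bound on the source term. The Brunn–Minkowski inequality then splits $f$ into differences of convex functions with small support and small entropy. See Appendix A.

### 3.2. Estimation of the covariance operator

**Theorem 3.4.** *Under Assumption 3.2,*
$$
c\Big(n^{-1/2}+\frac{m^{-\alpha}}{\log^{3/4}(2nm)}\Big)\le\inf_{\tilde\Sigma}\sup_{\mu\in\mathcal D}\mathbb E\|\tilde\Sigma-\Sigma\|_{\rm HS}\le C\big(n^{-1/2}+m^{-\alpha}\log^2(2m)\big).
$$
*The infimum is over all estimators, and $\hat\Sigma$ satisfies the upper bound.*

*Sketch of proof.* Gachon et al. (2026, Theorem 3.3) prove $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}\le\sqrt{R/n}+2R^{1/4}r_m(\Phi)$, using only Assumption 3.1. With (2) and Theorem 3.3, this is the upper bound. The lower bound is proved in Appendix B, by constructing measures that depend affinely on a parameter while their embeddings contain step functions of it.

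### 3.3. PCA excess risk

**Theorem 3.5.** *Under Assumption 3.1,*
$$
\mathcal E_q^{\rm PCA}\le\mathbb E\,\Lambda_q(\Sigma^n-\Sigma)+4\sqrt q\,\min\big\{w_m(\Phi),\,R^{1/4}r_m(\Phi)\big\},
$$
*and the first term is at most $\sqrt{qR/n}$. If $\lambda_q>\lambda_{q+1}$, then also*
$$
\mathcal E_q^{\rm PCA}\le\frac{2R}{n(\lambda_q-\lambda_{q+1})}+8\sqrt q\,w_m(\Phi).
$$
*For the KME, $\mathcal E_q^{\rm PCA}\le\sqrt{qR/n}+m^{-1}\sup_xk(x,x)$.*

For centered subgaussian $\phi$, Gachon et al. bound $\mathbb E\Lambda_q(\Sigma^n-\Sigma)$ by the eigenvalue sum of their Theorem 3.8, in the proof of their Lemma C.2. Their second term is $4R^{1/4}\sqrt q\,r_m(\Phi)$. Theorem 3.5 therefore contains their theorem.

*Sketch of proof.* A principal subspace is spanned by combinations of the data. We may therefore move each projector from $\mathcal H$ to $\mathbb R^n$, where only inner products with embedded measures appear. See Appendix C.

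Our main result is the following.

**Theorem 3.6.** *Under Assumption 3.2, for every $q\ge1$,*
$$
\sup_{\mu\in\mathcal D}\mathcal E_q^{\rm PCA}\le C\sqrt q\,\big(n^{-1/2}+m^{-2\alpha}\log^4(2m)\big).
$$
*For SW, the right-hand side can be replaced by $\sqrt q\,(n^{-1/2}+4m^{-1/2})$. Conversely,*
$$
\inf_{\tilde P}\sup_{\mu\in\mathcal D}\mathcal E_q(\tilde P)\ge c\Big(n^{-1/2}+\frac{m^{-2\alpha}}{\log^{3/2}(2nm)}\Big),
$$
*where the infimum is over all estimators with values in $\mathcal P_q$.*

The upper bounds follow from Theorems 3.3 and 3.5, with $R=1$ for SW. The lower bound is proved in Appendix B.

**Remark 3.7.** We have not assumed $\mathbb E\phi=0$. The terms in $m$ in Theorem 3.6 are the same for PCA performed after subtracting the mean, as explained at the ends of Appendices B.4 and C.

### 3.4. Implications for the choice of $m$

Fix $q$ and ignore logarithms. By Theorem 3.6, a worst-case excess risk of order $n^{-1/2}$ is attainable exactly when $m\gtrsim n^{1/(4\alpha)}$. By Theorem 3.4, the same accuracy for $\Sigma$ requires the square of this sample size. For LOT in dimension $7$, that of the cytometry data of Gachon et al., the sufficient sample size drops from $n^{7/2}$ to $n^2$.

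*Table 1. Term in $m$ in the excess risk of PCA on empirical measures, up to logarithms. Entries marked † assume smooth and strongly convex potentials.*

| Embedding | Gachon et al. | This paper | Lower bound over $\mathcal D$ | Sufficient $m$ |
|---|---|---|---|---|
| KME | $m^{-1/2}$ | $m^{-1}$ | none claimed | $n^{1/2}$ |
| SW | $m^{-1/4}$ | $m^{-1/2}$ | $m^{-1/2}$ | $n$ |
| LOT, $d\le3$ | $m^{-1/4}$ † | $m^{-1/2}$ | $m^{-1/2}$ | $n$ |
| LOT, $d\ge4$ | $m^{-1/d}$ † | $m^{-2/(d+1)}$ | $m^{-2/(d+1)}$ | $n^{(d+1)/4}$ |

## 4. Conclusion

For the SW and LOT embeddings of measures with bounded support, ordinary empirical PCA is minimax optimal up to logarithms in both sampling regimes. It needs far fewer points per measure than covariance estimation does. We have not determined the exact logarithmic factors, the optimal dependence on $q$, or the minimax excess risk over classes of smooth densities.

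## References

- Ambrosio, L., Fusco, N., Pallara, D. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
- Arya, S., da Fonseca, G. D., Mount, D. M. Economical convex coverings and applications. arXiv:2303.08349, 2023.
- Arya, S., Mount, D. M. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586, 2023.
- Bachoc, F., Béthune, L., González-Sanz, A., Loubes, J.-M. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.
- Bourarach, N., Heck, G., Patilea, V. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.
- Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.
- Caffarelli, L., Cabré, X. *Fully Nonlinear Elliptic Equations.* AMS, 1995.
- Delalande, A., Mérigot, Q. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172, 2023.
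- Ewald, G., Larman, D. G., Rogers, C. A. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1970.
- Gachon, E., Bigot, J., Cazelles, E. PCA of probability measures: sparse and dense sampling regimes. arXiv:2602.02190, 2026.
- González-Sanz, A., Mordant, G., Sheng, S. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649, 2026.
- Kitagawa, J., Mérigot, Q., Thibert, B. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* 21, 2019. arXiv:1603.05579.
- Manole, T., Balakrishnan, S., Niles-Weed, J., Wasserman, L. Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52, 2024.
- Mérigot, Q., Delalande, A., Chazal, F. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS*, 2020.
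- OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.
- Reiß, M., Wahl, M. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48, 2020.
- Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, 2014.
- Tian, K., Kong, W., Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.
- Villani, C. *Optimal Transport: Old and New.* Springer, 2009.

## A. Proof of Theorem 3.3

By conditioning, we may take $\mu$ deterministic, with empirical measure $\hat\mu$.

For SW, quantile functions are bounded by $1$, and their $L^1$ distance equals that of the distribution functions. With $d\theta$ the uniform probability measure on the sphere, we get
$$
\sup_\nu|\langle\Phi(\nu),\Phi(\hat\mu)-\Phi(\mu)\rangle|\le\int_{\mathbb S^{d-1}}\int_{-1}^1|F_{\hat\mu,\theta}(x)-F_{\mu,\theta}(x)|\,dx\,d\theta .
$$
The integrand has second moment at most $1/(4m)$, so Minkowski's inequality gives $w_m\le m^{-1/2}$.

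The rest of this appendix concerns LOT. Fix a ball $B(x_0,4\varrho)\subseteq\Omega$ and put
$$
\delta=m^{-2\alpha},\qquad \ell=\log(2m),\qquad \mathcal T=\{1,\tfrac12,\tfrac14,\dots\}\cap[\delta,1],\qquad t_0=\min\mathcal T<2\delta .
$$

### A.1. Reduction to a linear problem

The map $\nu\mapsto T_\nu$ is continuous from the weak topology to $L^2(\rho)$ (Villani, 2009, Corollary 5.23). Round $\mu$ and its sample to finer and finer finite subsets of $\mathcal X$. By bounded convergence, it suffices to treat $\mu$ with finite support $\{y_1,\dots,y_N\}$, with constants independent of that support.

**Test fields.** Let $\mathcal V$ be the set of smooth vector fields with
$$
|v|\le2\ \text{ and }\ \operatorname{div}v\le d\ \text{ on }\Omega,\qquad v\cdot\mathbf n\ge0\ \text{ on }\partial\Omega,
$$
where $\mathbf n$ is the outer normal. Put $v_S(x)=x-x_0-\varrho S(x)$. If $S$ is the gradient of a smooth convex $1$-Lipschitz function, then $v_S\in\mathcal V$, because $\operatorname{div}S\ge0$ and $x_0+\varrho S(x)\in\Omega$. By mollification, each $T_\nu$ is an $L^2(\rho)$ limit of such fields $S$. Viewing $x_0$ and $0$ as constant fields, we have $T_\nu-\mathrm{Id}=(v_{x_0}-v_{T_\nu})/\varrho-v_0$.

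It is therefore enough to show that, with probability at least $1-1/m$,
$$
\sup_{v\in\mathcal V}|\langle v,T_{\hat\mu}-T_\mu\rangle|\le C\delta\ell^4.\tag{3}
$$
Indeed, the left-hand side is always at most $4$, and $1/m\le\delta^2$.

**Laguerre cells.** For $\psi\in\mathbb R^N$, let $\varphi_\psi(x)=\max_i(x\cdot y_i-\psi_i)$. Let $\Omega_i(\psi)$ be the set of $x\in\Omega$ where the index $i$ attains the maximum. Put
$$
G_i(\psi)=\rho(\Omega_i(\psi)),\qquad a_{ij}=\frac{|\Omega_i\cap\Omega_j|_{d-1}}{|\Omega|},\qquad (\mathcal Lf)_i=\sum_{j\ne i}a_{ij}\frac{f_i-f_j}{|y_i-y_j|}.
$$
By Kitagawa et al. (2019, Theorems 1.1 and 1.3), every positive probability vector equals $G(\psi)$ for some $\psi$. Moreover, $G$ is $C^1$ where all its entries are positive, with $DG=-\mathcal L$. Since $\Omega$ is convex, the graph $\{a_{ij}>0\}$ is then connected, so the kernel of $\mathcal L$ consists of the constants.

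For $0<s<1$, let $\mu_s=(1-s)\mu+s\hat\mu$, with masses $p_i>0$. By uniqueness of the Brenier map and the inverse function theorem, the solution of $G(\psi)=p$ with $\sum_i\psi_i=0$ is a $C^1$ function of $s$. It satisfies $\dot p=-\mathcal L\dot\psi$.

Fix $v\in\mathcal V$. Integration by parts gives
$$
J(s):=\langle v,T_{\mu_s}\rangle=\int\varphi_\psi\,d\kappa,
$$
where the signed measure $\kappa$ has density $-\operatorname{div}v/|\Omega|$ in $\Omega$ and surface density $v\cdot\mathbf n/|\Omega|$ on $\partial\Omega$. Two cells meet within a hyperplane that crosses the interior of $\Omega$, so their intersection is $|\kappa|$-null. Write $\kappa_i=\kappa(\Omega_i)$ and $\mathbf n_{ij}=(y_j-y_i)/|y_j-y_i|$. The definition of $\mathcal V$ and the divergence theorem give
$$
\kappa_i\ge-d\,p_i,\qquad \kappa_i=-\frac1{|\Omega|}\sum_{j\ne i}\int_{\Omega_i\cap\Omega_j}v\cdot\mathbf n_{ij}.\tag{4}
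$$
In particular, $\sum_i\kappa_i=0$. Let $f$ solve $(\mathcal Lf)_i=\kappa_i$. We view $f$ as a function on the atoms, normalized to have median zero under $\mu_s$. By dominated convergence and the symmetry of $\mathcal L$,
$$
J'(s)=-\sum_i\kappa_i\dot\psi_i=\sum_if_i\dot p_i=\int f\,d(\hat\mu-\mu).\tag{5}
$$

The function $f$ depends on $v$, $s$ and the sample, so we must place it in a small deterministic class. Let $\mathcal C$ be the set of convex functions $\Psi$ on $\mathbb R^d$ such that $\Psi-h_\Omega$ has oscillation at most $2$. For such $\Psi$, the transform $\Psi^*$ is finite exactly on $\Omega$, and $\Psi$ is $1$-Lipschitz. Define
$$
\mathcal G(t)=\Big\{\Psi^+-\Psi^-:\ \Psi^\pm\in\mathcal C,\ \ 0\le\Psi^+-\Psi^-\le4\text{ on }\mathbb R^d,\ \ \rho\big((\Psi^+)^*<(\Psi^-)^*\big)\le d\,t\Big\}.
$$
The next three lemmas are proved in Sections A.3–A.5.

**Lemma A.1.** *For $\tau\ge0$, we have $\int(|f|-\tau)_+\,d\mu_s\le Ce^{-\tau/C}$.*

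**Lemma A.2.** *On the atoms, $f=c_0+\sum_{t\in\mathcal T}g_t/t+\tilde g$, where $c_0$ is a constant and*
$$
|c_0|\le C,\qquad g_t\in\mathcal G(t),\qquad \mu_s(g_t>0)\le2d\,t,\qquad \tilde g\ge0,\qquad \mu_s(\tilde g>0)\le d\,t_0 .
$$

**Lemma A.3.** *For $t,\varepsilon\in(0,1]$, there is a finite set of functions $\mathcal N(t,\varepsilon)$ with*
$$
\log\#\mathcal N(t,\varepsilon)\le C\big(1+\sqrt t\,\varepsilon^{-d/2}\big)\log(2/\varepsilon),
$$
*such that each $g\in\mathcal G(t)$ admits $g^\varepsilon\in\mathcal N(t,\varepsilon)$ with $0\le g^\varepsilon\le g\le g^\varepsilon+C\varepsilon$ on $\mathcal X$.*

### A.2. Conclusion of the proof

**Truncation.** By Lemma A.1, there is a deterministic level $B=C\ell\ge1$ with $\int(f-c_0-B)_+\,d\mu_s\le1/m$. Put
$$
\bar f=c_0+\sum_{t\in\mathcal T}t^{-1}\min(g_t^{t_0},Bt).
$$
On the atoms, $\tilde g$ and each $g_t/t$ are at most $f-c_0$. Also,
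$$
0\le g_t-\min(g_t^{t_0},Bt)\le(g_t-Bt)_++Ct_0\mathbf 1_{\{g_t>0\}}.
$$
Since $\#\mathcal T\le C\ell$, Lemma A.2 gives
$$
\int|f-\bar f|\,d\mu_s\le B\,d\,t_0+\frac1m+\sum_{t\in\mathcal T}\Big(\frac1m+Ct_0\Big)\le C\delta\ell.\tag{6}
$$

**Chaining.** Use the convention $g^\varepsilon=0$ for $\varepsilon=2$. Then
$$
\min(g_t^{t_0},Bt)=\sum_{\varepsilon\in\mathcal T}k_{t,\varepsilon},\qquad k_{t,\varepsilon}=\min(g_t^\varepsilon,Bt)-\min(g_t^{2\varepsilon},Bt).
$$
With $b=\min(t,\varepsilon)$, we have $\|k_{t,\varepsilon}\|_\infty\le C\ell b$ and $\mu_s(k_{t,\varepsilon}\ne0)\le2d\,t$.

By Lemma A.3, $k_{t,\varepsilon}$ belongs to a deterministic finite family. Let $H=C_1(1+\sqrt t\,\varepsilon^{-d/2})\ell$, with $C_1$ large. Bernstein's inequality and a union bound give an event of probability at least $1-1/m$ on which
$$
\Big|\int k\,d(\hat\mu-\mu)\Big|\le\|k\|_\infty\Big(\sqrt{2\mu(k\ne0)H/m}+2H/m\Big).
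$$
This holds for all $t,\varepsilon\in\mathcal T$, for all members $k$ of the corresponding family, and for their indicators $\mathbf 1_{\{k\ne0\}}$. The event does not depend on $v$ or $s$, and we now work on it.

The bound for indicators implies $\mu(k\ne0)\le2\hat\mu(k\ne0)+6H/m$. Hence $\mu(k\ne0)\le2\mu_s(k\ne0)+6H/m$ for every $s$, and
$$
\frac1t\Big|\int k_{t,\varepsilon}\,d(\hat\mu-\mu)\Big|\le C\ell b\Big(\sqrt{\frac H{tm}}+\frac H{tm}\Big).
$$
We have $H/(tm)\le C\ell\,b^{-(d+1)/2}/m$. Also $b^{-(d+1)/2}\le m$, because $b\ge\delta\ge m^{-2/(d+1)}$. The last display is therefore at most
$$
C\ell^2\,b^{(3-d)/4}m^{-1/2}\le C\ell^2\delta,
$$
where we used $b\le1$ if $d\le3$, and $b\ge\delta$ if $d\ge4$. Summing over $t$ and $\varepsilon$ gives $|\int\bar f\,d(\hat\mu-\mu)|\le C\delta\ell^4$.

**Integration in $s$.** Note that $\mu+\hat\mu\le\mu_s/(s(1-s))$. From (5) and (6),
$$
|J'(s)|\le C\delta\ell^4+\frac{C\delta\ell}{s(1-s)}.
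$$
Lemma A.1 with $\tau=C\log\frac1{s(1-s)}$ also gives $|J'(s)|\le C\log\frac1{s(1-s)}$. Integrate the first bound over $[\delta/2,1-\delta/2]$ and the second over the rest of $(0,1)$. Since $J$ is continuous on $[0,1]$, this proves (3). ∎

### A.3. Proof of Lemma A.1

For $\tau\ge0$, let $E=\{i:f_i>\tau\}$ and $U=\bigcup_{i\in E}\Omega_i$, so that $\rho(U)\le1/2$. Put
$$
\operatorname{per}(\tau)=\sum_{i\in E,\,j\notin E}a_{ij},\qquad I(\tau)=\int_\tau^\infty\operatorname{per}(\tau')\,d\tau'.
$$
The relative isoperimetric and trace inequalities in a bounded Lipschitz domain (Ambrosio et al., 2000, Chapter 3) give
$$
\rho(U)+|U\cap\partial\Omega|_{d-1}\le C\operatorname{per}(\tau).\tag{7}
$$
Summing the equation for $f$ over $E$ and using (4), we get
$$
\sum_{i\in E,\,j\notin E}a_{ij}\frac{f_i-f_j}{|y_i-y_j|}\le2\operatorname{per}(\tau).
$$
By Cauchy–Schwarz, $\operatorname{per}(\tau)\le2\sum_{f_j\le\tau<f_i}a_{ij}|y_i-y_j|/(f_i-f_j)$. Integration in the level yields
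$$
I(\tau)\le2\sum_{\{i,j\}\cap E\ne\emptyset}a_{ij}|y_i-y_j|.\tag{8}
$$
Edges with exactly one end in $E$ contribute at most $2\operatorname{per}(\tau)$ to this sum. For the others, apply the divergence theorem to the constant field $y_i$ on $\Omega_i$ and sum over $i\in E$:
$$
\sum_{\{i,j\}\subseteq E}a_{ij}|y_i-y_j|\le\operatorname{per}(\tau)+\frac{|U\cap\partial\Omega|_{d-1}}{|\Omega|}.
$$
With (7) and (8), we obtain $I\le C\operatorname{per}=-CI'$ almost everywhere.

The same computation over all cells bounds $\sum_{\{i,j\}}a_{ij}|y_i-y_j|$ by $|\partial\Omega|_{d-1}/|\Omega|$, so $I(0)\le C$. Thus $I(\tau)\le Ce^{-\tau/C}$. By (7), $\int(f-\tau)_+\,d\mu_s\le CI(\tau)$. We used only the identity in (4) and $|v|\le2$, so the argument also applies to $-f$. ∎

### A.4. Proof of Lemma A.2

Write $\Omega_i^t=\Omega_i(\psi+tf)$, and let $A_t$ be the set of atoms whose cell $\Omega_i^t$ is nonempty. The set $\{(x,t):x\in\Omega_i^t\}$ is convex. By the Brunn–Minkowski inequality, $\rho(\Omega_i^t)^{1/d}$ is concave in $t$ as long as the cell is nonempty. At $t=0$, the derivative of $\rho(\Omega_i^t)$ is $-\kappa_i\le d\,p_i$. Hence, for $t\ge0$,
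$$
\rho(\Omega_i^t)\le(1+t)^dp_i,\qquad \mu_s(A_t)\ge(1+t)^{-d}\ge1-d\,t,\tag{9}
$$
where the second bound follows by summing the first over $A_t$.

Define
$$
\Psi_t(y)=\max_{x\in\Omega}\big(x\cdot y-\varphi_{\psi+tf}(x)\big).
$$
Then $\Psi_t\in\mathcal C$, since $\varphi_{\psi+tf}$ has oscillation at most $2$ on $\Omega$. The maximized expression is jointly concave in $(x,t)$, so $\Psi_t(y)$ is concave in $t$. Moreover, $\Psi_t(y_i)\le\psi_i+tf_i$, with equality on $A_t$. The set $A_0$ contains every atom.

Put $c_0=\inf_{\mathbb R^d}(\Psi_1-\Psi_0)$ and
$$
g_1=\Psi_1-c_0-\Psi_0,\qquad g_t=\Psi_t-\frac{\Psi_0+\Psi_{2t}}2\quad(t\le\tfrac12),\qquad \tilde g=f-\frac{\Psi_{t_0}-\Psi_0}{t_0}.
$$
The decomposition of $f$ follows by telescoping. The function $\tilde g$ is nonnegative and vanishes on $A_{t_0}$. For $t\le1/2$, the function $g_t$ is nonnegative by concavity and vanishes on $A_{2t}$. The support bounds follow from (9). Each $g_t$ has infimum $0$ and oscillation at most $4$, so $0\le g_t\le4$.

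Since $\mu_s(A_1)\ge2^{-d}$ and $\int|f|\,d\mu_s\le C$, some atom of $A_1$ has $|f_i|\le C$. At that atom $|f_i-c_0|\le4$, so $|c_0|\le C$.

It remains to check the volume condition in $\mathcal G(t)$, which is automatic for $t=1$. For $t\le1/2$, take $\Psi^+=\Psi_t$ and $\Psi^-=(\Psi_0+\Psi_{2t})/2$. Let $y_i\in A_{2t}$ and $x\in Z_i:=(\Omega_i^0+\Omega_i^{2t})/2$. Then $x\in\partial\Psi^-(y_i)$ and $\Psi^-(y_i)=\Psi^+(y_i)$, so $(\Psi^-)^*(x)\le(\Psi^+)^*(x)$. The sets $Z_i\subseteq\Omega_i^t$ have disjoint interiors. By Brunn–Minkowski and (9),
$$
\sum_i\rho(Z_i)\ge\sum_i\sqrt{p_i\,\rho(\Omega_i^{2t})}\ge(1+2t)^{-d/2}\ge1-d\,t .\qquad∎
$$

### A.5. Proof of Lemma A.3

We use two classical facts (Schneider, 2014).

- A convex body $K$ with centroid $z$ satisfies $z-K\subseteq d(K-z)$. It therefore contains a translate of $(K-K)/(d+1)$.
- By John's theorem, a symmetric convex body $M$ contains an ellipsoid that contains $M/\sqrt d$. In particular, $|M||M^\circ|\ge c$.

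Let $g=\Psi^+-\Psi^-\in\mathcal G(t)$ and $V=\{(\Psi^+)^*<(\Psi^-)^*\}\subseteq\Omega$. Put $\gamma=(\Psi^++\Psi^-)/2$ and $D(x,y)=\gamma^*(x)+\gamma(y)-x\cdot y\ge0$. For $y\in\mathcal X$, define the convex sets
$$
K(y)=\{x:D(x,y)\le\varepsilon\},\qquad M(y)=\{e:\gamma(y+e)+\gamma(y-e)-2\gamma(y)\le\varepsilon\}.
$$
The set $M(y)$ is symmetric and contains $B(0,\varepsilon/2)$. Since $\gamma\in\mathcal C$, the second difference is at least $h_\Omega(e)+h_\Omega(-e)-8$. Thus $M(y)\subseteq B(0,C)$.

**Step 1: if $g(y)>2\varepsilon$, then $K(y)\subseteq V$.** For $x\in K(y)$,
$$
(\Psi^+)^*(x)\le\gamma^*(x)\le x\cdot y-\Psi^-(y)-g(y)/2+\varepsilon<(\Psi^-)^*(x).
$$

**Step 2: $K(y)$ contains a set $z(y)+2\varepsilon'M(y)^\circ$, where $\varepsilon'=\varepsilon/(4d+4)$.** Let $e\in\partial M(y)$ and $x\in\partial\gamma(y)$. Then $D(x,y+e)+D(x,y-e)=\varepsilon$. Changing the sign of $e$ if needed, we may assume $D(x,y+e)\ge\varepsilon/2$. For $x'\in\partial\gamma(y+e)$,
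$$
b:=(x'-x)\cdot e=D(x,y+e)+D(x',y)\ge\max\{\varepsilon/2,\,D(x',y)\}.
$$
By convexity of $D(\cdot,y)$, both $x$ and $x+\frac{\varepsilon}{2b}(x'-x)$ lie in $K(y)$. Hence $h_{K(y)-K(y)}(e)\ge\varepsilon/2$ for all $e\in\partial M(y)$. This means $K(y)-K(y)\supseteq\frac\varepsilon2M(y)^\circ$, and the claim follows from the first classical fact.

**Step 3: let $\theta=1/(6d+1)$. If $y+\theta M(y)$ meets $y'+\theta M(y')$, then $y'\in y+M(y)/d$.** Write $y+e=y'+e'$, with $e\in\theta M(y)$ and $e'\in\theta M(y')$. Subtract from $\gamma$ a supporting affine function at $y'$, which does not change the sets $M$. The result $\tilde\gamma$ is nonnegative, and is at most $\varepsilon$ on $y'+M(y')$. Nonnegativity gives $\tilde\gamma(y-e)\le2\tilde\gamma(y)+\varepsilon$.

The point $y\pm3de'$ is the midpoint of $y-e$ and $y'+(1\pm6d)e'\in y'+M(y')$. Thus $\tilde\gamma(y\pm3de')\le\tilde\gamma(y)+\varepsilon$, and convexity gives $\frac{3d}2e'\in M(y)$. Therefore
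$$
y'-y=e-e'\in\big(\theta+\tfrac2{3d}\big)M(y)\subseteq M(y)/d.
$$

**Step 4: packing.** Choose a maximal family of points $u_1,\dots,u_Q\in\mathcal X\cap\{g>2\varepsilon\}$ such that the sets $u_k+\theta M_k$ are disjoint, where $M_k=M(u_k)$. The family is finite and $\sum_k|M_k|\le C$. Put $K_k'=z(u_k)+\varepsilon'M_k^\circ\subseteq V$. We claim that these sets have bounded overlap.

Suppose $x\in K_k'\cap K_l'$, and let $y'\in u_l+M_l$. Then $D(x,y')\le2D(x,u_l)+\varepsilon\le3\varepsilon$. For $\xi\in\varepsilon'M_k^\circ$ we have $x+\xi\in K(u_k)$, so
$$
\xi\cdot(y'-u_k)=D(x+\xi,u_k)+D(x,y')-D(x,u_k)-D(x+\xi,y')\le4\varepsilon .
$$
By polarity, $u_l+M_l\subseteq u_k+16(d+1)M_k$. Among the indices with $x\in K'_k$, choose $k$ with $|M_k|$ smallest. Comparing volumes shows that there are at most $(16(d+1)/\theta)^d$ such indices, which proves the claim.

It follows that $\sum_k|K_k'|\le C|V|\le Ct$. Since $|K'_k||M_k|\ge c\varepsilon^d$, Cauchy–Schwarz gives
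$$
Q\le C\varepsilon^{-d/2}\sum_k\sqrt{|K_k'||M_k|}\le C\sqrt t\,\varepsilon^{-d/2}.
$$

**Step 5: encoding.** By maximality, Step 3 and John's theorem, $\mathcal X\cap\{g>2\varepsilon\}$ is covered by $Q$ ellipsoids, the $k$-th lying in $u_k+M_k$. On $u_k+M_k$, each $\Psi^\pm$ exceeds a supporting affine function at $u_k$ by at most $2\varepsilon$. So on this set $g$ is within $2\varepsilon$ of an affine function with bounded coefficients.

Fix an $\varepsilon$-net of $\mathcal X$ with at most $(3/\varepsilon)^d$ points. For each ellipsoid, record its trace on the net and the affine coefficients rounded to multiples of $\varepsilon$. Ellipsoids form a VC class, so Sauer's lemma leaves at most $(2/\varepsilon)^C$ possibilities per ellipsoid.

Two functions with the same record differ by at most $C\varepsilon$ on the net, since at uncovered points both lie in $[0,2\varepsilon]$. As they are $2$-Lipschitz, they differ by at most $C'\varepsilon$ on $\mathcal X$. Pick one representative $\bar g$ per record, and let $\mathcal N(t,\varepsilon)$ consist of the functions $(\bar g-C'\varepsilon)_+$. ∎

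## B. Proof of the lower bounds in Theorems 3.4 and 3.6

### B.1. Reduction to two hypotheses

We use Le Cam's two-point method. Call two elements of $\mathcal D$ *close* if the laws of the full data are at total variation distance at most $1/2$. Let $\Sigma_\pm$ be their covariance operators. For every $P\in\mathcal P_q$, the two excess reconstruction errors sum to at least
$$
\Delta=\Lambda_q(\Sigma_+)+\Lambda_q(\Sigma_-)-\Lambda_q(\Sigma_++\Sigma_-).
$$
Likewise, the two HS errors of any operator sum to at least $\|\Sigma_+-\Sigma_-\|$. Integrate these bounds against the minimum of the two data laws, which has mass at least $1/2$. The minimax risks are then at least $\Delta/4$ and $\|\Sigma_+-\Sigma_-\|/4$, respectively. It remains to prove two lemmas.

**Lemma B.1.** *There is a close pair for which both $\Delta$ and $\|\Sigma_+-\Sigma_-\|^2$ are at least $c\,m^{-2\alpha}\log^{-3/2}(2nm)$.*

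**Lemma B.2.** *There is a close pair for which both $\Delta$ and $\|\Sigma_+-\Sigma_-\|$ are at least $c\,n^{-1/2}$.*

Sections B.2–B.4 prove Lemma B.1 for LOT. The SW case reduces to the same construction. If $\nu$ lies on the first coordinate axis and has quantile function $Q$, then $\Phi^{\rm SW}(\nu)(t,\theta)$ equals $\theta_1Q(t)$ for $\theta_1>0$ and $\theta_1Q(1-t)$ for $\theta_1<0$, almost everywhere. This is $d^{-1/2}$ times a linear isometry applied to $Q$. So we use the construction in dimension one with $\Omega=[-1,1]$, omitting the term $-\mathrm{Id}$.

### B.2. Probability model

Let $\eta_0>0$ be a small constant, and put
$$
(\eta,\omega)=(\eta_0,\,m^{-1/2})\ \text{ if }d\le3,\qquad (\eta,\omega)=(\eta_0m^{-2/(d+1)},\,1)\ \text{ if }d\ge4 .
$$
Thus $\eta\omega=\eta_0m^{-2\alpha}$. Recall that $B(x_0,4\varrho)\subseteq\Omega$. In defining the potentials, we write $x$ for $x-x_0$.

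**Disjoint pieces of a shell.** Let $\varphi(x)=\frac12(|x|-\varrho)_+$. For a unit vector $\theta$, let $l_\theta(x)=\frac14(x\cdot\theta-\varrho)$. Then
$$
\varphi(x)-l_\theta(x)=\tfrac14\Big(\big||x|-\varrho\big|+|x|-x\cdot\theta\Big).
$$
This convex function vanishes at $\varrho\theta$. For $\eta\le\varrho/8$, the set $S_\theta=\{\varphi-l_\theta\le\eta\}$ is a convex body in $B(0,2\varrho)$, on which $|x\cdot\theta-\varrho|\le4\eta$.

In polar coordinates, $S_\theta$ lies between two products of a radial interval of length $\asymp\eta$ and a spherical cap of radius $\asymp\sqrt\eta$. We can therefore choose $N\asymp\eta^{-(d-1)/2}$ directions $\theta_k$ whose sets $S_k$ are disjoint. For $\eta_0$ small, their common mass $a=\rho(S_k)$ satisfies
$$
a\asymp\eta^{(d+1)/2},\qquad Na\asymp\eta,\qquad ma\omega^2\le1.\tag{10}
$$

**Conical perturbations.** Write $l_k=l_{\theta_k}$. Let $\gamma_k$ be the gauge of $S_k$ with center $\varrho\theta_k$. It is convex, positively homogeneous about that center, and equal to $1$ on $\partial S_k$. Convexity along rays shows that $\eta\gamma_k\ge\varphi-l_k$ on $S_k$, with the reverse inequality outside. For $z\in[0,1]^N$, define the convex function
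$$
\varphi_z=\max\Big\{\varphi,\ \max_k\big[l_k+\eta\max(\gamma_k,z_k^{1/d})\big]\Big\}.
$$
It equals the $k$-th bracket on $S_k$, and it equals $\varphi$ outside $\bigcup_kS_k$. In particular, it is $\frac12$-Lipschitz. Putting $u_k=\gamma_k^d$ and $b_k=\eta\nabla\gamma_k$, we have
$$
\nabla\varphi_z=\theta_k/4+b_k\mathbf 1_{\{u_k>z_k\}}\quad\text{a.e. on }S_k.\tag{11}
$$
Under the uniform law on $S_k$, the variable $u_k$ is uniform on $[0,1]$. It is independent of $b_k$, which is constant along rays from the center.

We also have
$$
\int_{S_k}|b_k|^2\,d\rho\ge c\,a.\tag{12}
$$
To see this, take a chord of $S_k$ parallel to $\theta_k$ that meets $\{\gamma_k\le1/2\}$. Its length is at most $8\eta$, and $\eta\gamma_k$ varies along it by at least $\eta/2$. So $|b_k|$ has average at least $1/16$ on almost every such chord. These chords cover at least a fraction $2^{-d}$ of $S_k$, which gives (12).

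**The measures.** Fix distinct radii $\varrho_0,\dots,\varrho_q\in(2\varrho,4\varrho)$, and let $\chi_j(x)=\frac12(|x|-\varrho_j)_+$. Put
$$
\mu_{j,z}=(\nabla\chi_j+\nabla\varphi_z)_\#\rho\in\mathcal M(\mathcal X).
$$
Since $\chi_j+\varphi_z$ is convex,
$$
\Phi(\mu_{j,z})=W_j+\zeta_z,\qquad W_j=\nabla\chi_j+\nabla\varphi-\mathrm{Id},\qquad \zeta_z=\nabla\varphi_z-\nabla\varphi .
$$
The vectors $W_j$ are affinely independent and do not depend on $n$, $m$ or $\eta_0$. The field $\zeta_z$ is bounded by $1$ and supported on $\bigcup_kS_k$.

**The laws of $z$.** Let $L=\lceil2\log_2(2nN)\rceil$. Let $\pi_+$ give mass $2^{1-L}\binom Li$ to $i/L$ for even $i\in\{0,\dots,L\}$, and let $\pi_-$ do the same for odd $i$. These laws have equal moments of all orders below $L$, because an $L$-th finite difference annihilates polynomials of lower degree. Let $\Pi_\pm$ be the law of $z$ when $z_k=(1+\omega\xi_k)/2$ and the $\xi_k$ are i.i.d. with law $\pi_\pm$.

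On $[i/L,(i+1)/L)$, the distribution functions of $\pi_\pm$ differ by $2^{1-L}\binom{L-1}i$ in absolute value. Put $\beta=\frac12(\mathbb E_{\Pi_+}\zeta_z-\mathbb E_{\Pi_-}\zeta_z)$. By (10)–(12) and the independence of $u_k$ and $b_k$,
$$
\|\beta\|^2\ge c\,Na\,\frac\omega L\,4^{1-L}\binom{2L-2}{L-1}\ge c\,\eta\omega L^{-3/2}.\tag{13}
$$

**The hypotheses.** Let $J$ have a fixed law on $\{0,\dots,q\}$ with positive weights, chosen so that
$$
\langle\mathbb EW_J,W_0-W_1\rangle\ne0.\tag{14}
$$
This is possible because moving weight from $1$ to $0$ changes the left-hand side. Let $s:\{0,\dots,q\}\to[-1,1]$ satisfy $\mathbb E\,s(J)=0$. It will be chosen in Section B.4.

Under hypothesis $h\in\{-1,0,1\}$, first draw $J$. Then draw $z$ from $\Pi_+$ with probability $(1+h\,s(J))/2$, and from $\Pi_-$ otherwise. Set $\mu=\mu_{J,z}$.

### B.3. The hypotheses $h=\pm1$ are close

A draw from $\mu_{j,z}$ can be generated from a label. The label is $(k,+)$ with probability $az_k$, it is $(k,-)$ with probability $a(1-z_k)$, and it is $0$ with the remaining probability. By (11) and the independence of $u_k$ and $b_k$, the law of the draw given $j$ and the label does not depend on $z$. It is thus enough to compare the laws of $m$ labels under $\Pi_+$ and $\Pi_-$.

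We change the law of one coordinate $\xi_k$ at a time, conditioning on the others. Relative to its law at $\xi_k=0$, a label has density $1+\omega\xi_kY$, where $Y=\pm1$ at $(k,\pm)$ and $Y=0$ elsewhere. Under that reference law, $\mathbb EY=0$ and $\mathbb EY^2=a$.

Expand $\prod_{i\le m}(1+\omega\xi_kY_i)$ in the orthogonal products $\prod_{i\in I}Y_i$. The terms with $\#I<L$ are the same in both mixtures. By (10), the squared $L^2$ distance between the mixture densities is at most
$$
\sum_{i\ge L}\binom mi(a\omega^2)^i\le\sum_{i\ge L}\frac1{i!}\le2^{2-L}.
$$
Each change therefore costs at most $2^{-L/2}$ in total variation. Given $J$, each hypothesis is a mixture of $\Pi_+$ and $\Pi_-$. Summing over the $N$ coordinates and the $n$ measures bounds the total variation distance by $nN2^{-L/2}\le1/2$.

### B.4. Separation of the hypotheses

The marginal laws of $J$ and of $z$ do not depend on $h$, and $\mathbb E[\zeta_z\mid J]=\mathbb E\zeta_z+h\,s(J)\beta$. Hence the covariance operator under hypothesis $h$ is
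$$
\Sigma_h=\Sigma_0+hH,\qquad H=e\otimes\beta+\beta\otimes e,\qquad e=\mathbb E[s(J)W_J],
$$
and $\Sigma_0$ does not depend on $s$.

The fixed operator $\Gamma=\mathbb E[W_J\otimes W_J]$ has finite rank at least $q$, and $\|\Sigma_0-\Gamma\|\le C\sqrt\eta$. Let $v$ be a leading unit eigenvector of $\Gamma$. If $\langle v,W_J\rangle$ were constant, then $v$ would be a nonzero multiple of $\mathbb EW_J$, contradicting (14). By compactness, $\operatorname{Var}\langle v,W_J\rangle$ is bounded below over all such $v$.

As $\eta\to0$, the leading unit eigenvectors of $\Sigma_0$ approach the leading eigenspace of $\Gamma$. So, for $\eta_0$ small, the $q$-th eigenvalue of $\Sigma_0$ is at least $c$, and a leading unit eigenvector $v$ of $\Sigma_0$ satisfies $\operatorname{Var}\langle v,W_J\rangle\ge c$. Fix this $v$ and take
$$
s(j)=\langle v,W_j-\mathbb EW_J\rangle.
$$
Since $\|W_j-W_{j'}\|\le1$, we have $|s|\le1$ and $\|e\|\le1$. Also $\langle e,v\rangle=\operatorname{Var}\langle v,W_J\rangle\ge c$.

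Let $P_0$ project onto $q$ leading eigenvectors of $\Sigma_0$, including $v$. The embedded fields are bounded by $2$, and $\beta$ is supported on a set of mass $Na$. Therefore
$$
c\|P_0\beta\|^2\le\langle\Sigma_0\beta,\beta\rangle\le4\|\beta\|_{L^1(\rho)}^2\le C\eta\|\beta\|^2 .
$$
Put $v'=(I-P_0)\beta/\|(I-P_0)\beta\|$. For $\eta_0$ small enough, which we now fix,
$$
\langle Hv,v'\rangle=\langle e,v\rangle\|(I-P_0)\beta\|+\langle\beta,v\rangle\langle e,v'\rangle\ge c\|\beta\|.
$$
In particular, $\|\Sigma_+-\Sigma_-\|\ge c\|\beta\|$.

Obtain $P_\vartheta\in\mathcal P_q$ from $P_0$ by replacing $v$ with $v\cos\vartheta+v'\sin\vartheta$. The eigenvalues of $\Sigma_0$ are at most $4$, so
$$
\Delta\ge\langle\Sigma_+,P_\vartheta\rangle+\langle\Sigma_-,P_{-\vartheta}\rangle-2\langle\Sigma_0,P_0\rangle\ge4\sin\vartheta\cos\vartheta\,\langle Hv,v'\rangle-8\sin^2\vartheta .
$$
Taking $\vartheta$ to be a small multiple of $\|\beta\|$ gives $\Delta\ge c\|\beta\|^2$. Since $L\le C\log(2nm)$, Lemma B.1 follows from (13). ∎

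The hypotheses have the same mean embedding. The proof still applies after subtracting it, with $W_J$ and $\zeta_z$ replaced by their centered versions. Condition (14) is then unnecessary, because $\operatorname{Var}\langle v,W_J\rangle=\langle\Gamma v,v\rangle$.

### B.5. Proof of Lemma B.2

Choose measures $\nu_0,\dots,\nu_q$ whose embeddings $e_0,\dots,e_q$ are linearly independent, with $e_0\perp e_j$ for $j\ge1$.

- For LOT, take $\nu_j=(\mathrm{Id}+\nabla u_j)_\#\rho$. Here the $u_j$ are nonzero smooth functions, small in $C^2$, with disjoint compact supports in the interior of $\Omega$.
- For SW, work on the first axis. Take $\nu_0=\delta_1$, and let the others be distinct symmetric laws with support $\{-1,0,1\}$.

Let $\mu=\nu_0$ with probability $p$, and $\mu=\nu_j$ with probability $(1-p)/q$ for each $j\ge1$. Then $\Sigma(p)=p\,e_0\otimes e_0+(1-p)\Gamma'$, where $\Gamma'=q^{-1}\sum_{j\ge1}e_j\otimes e_j$ has rank $q$. If $\lambda'$ is its smallest positive eigenvalue, then
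$$
\Lambda_q(\Sigma(p))=\operatorname{tr}\Sigma(p)-\min\{p\|e_0\|^2,\,(1-p)\lambda'\}.
$$
This piecewise affine convex function has a kink at some $p_*\in(0,1)$. Take $p_\pm=p_*\pm cn^{-1/2}$. Then $\Delta$ and $\|\Sigma_+-\Sigma_-\|$ are of order $n^{-1/2}$.

The Kullback–Leibler divergence between the laws of $(\mu_1,\dots,\mu_n)$ is at most $n(p_+-p_-)^2/(p_-(1-p_-))$. For $c$ small, the pair is close by Pinsker's inequality and data processing. ∎

## C. Proof of Theorem 3.5

Let $P$, $P^n$ and $\hat P$ project onto $q$ leading eigenvectors of $\Sigma$, $\Sigma^n$ and $\hat\Sigma$. The excess reconstruction error $X=\langle\Sigma,P-\hat P\rangle$ satisfies
$$
X\le\langle\Sigma-\Sigma^n,P-\hat P\rangle+Z,\qquad Z=\langle\Sigma^n,P^n-\hat P\rangle.\tag{15}
$$

**Lemma C.1.** *We have $\mathbb EZ\le4\sqrt q\,\min\{w_m(\Phi),R^{1/4}r_m(\Phi)\}$.*

Since $\mathbb E\Sigma^n=\Sigma$, the first term in (15) has expectation at most $\mathbb E\Lambda_q(\Sigma^n-\Sigma)$. Independence gives $\mathbb E\|\Sigma^n-\Sigma\|^2\le R/n$, so this is at most $\sqrt{qR/n}$. With Lemma C.1, the first claim follows.

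If $\lambda_q>\lambda_{q+1}$, then $\|P-\hat P\|^2\le2X/(\lambda_q-\lambda_{q+1})$ (Reiß & Wahl, 2020; see also Gachon et al., 2026, Corollary 3.9). By (15) and Young's inequality,
$$
X\le\frac X2+\frac{\|\Sigma-\Sigma^n\|^2}{\lambda_q-\lambda_{q+1}}+Z,
$$
which gives the second claim.

For the KME, $\mathbb E[\hat\phi_1\mid\mu_1]=\phi_1$. Hence $\mathbb E\hat\Sigma-\Sigma$ is positive semidefinite, with trace $r_m^2\le m^{-1}\sup_xk(x,x)$. Since $X\le\langle\hat\Sigma-\Sigma,\hat P-P\rangle$, we obtain
$$
\mathbb EX\le\sqrt q\,\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|+r_m^2\le\sqrt{qR/n}+r_m^2.\qquad∎
$$

### C.1. Proof of Lemma C.1

Let $A,\hat A:\mathbb R^n\to\mathcal H$ have columns $\phi_i/\sqrt n$ and $\hat\phi_i/\sqrt n$, and let $E=\hat A-A$. Then $\Sigma^n=AA^*$ and $\hat\Sigma=\hat A\hat A^*$, where the star now denotes the adjoint. By the singular value decomposition, there are orthogonal projectors $\Pi,\hat\Pi$ on $\mathbb R^n$, of rank at most $q$, with $P^nA=A\Pi$ and $\hat P\hat A=\hat A\hat\Pi$. Since $\|P^n\hat A\|\le\|\hat P\hat A\|$,
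$$
\begin{aligned}
Z&\le\big(\|P^nA\|^2-\|P^n\hat A\|^2\big)+\big(\|\hat P\hat A\|^2-\|\hat PA\|^2\big)\\
&\le-2\langle P^nA,E\rangle+2\langle\hat P\hat A,E\rangle\\
&=-2\langle\Pi,A^*E\rangle+2\langle\hat\Pi,\hat A^*E\rangle\\
&\le2\sqrt q\,\big(\|A^*E\|+\|\hat A^*E\|\big).
\end{aligned}
$$
The entries of $A^*E$ are $n^{-1}\langle\phi_i,\hat\phi_j-\phi_j\rangle$, so $\mathbb E\|A^*E\|^2\le w_m(\Phi)^2$. Cauchy–Schwarz also gives $\mathbb E\|A^*E\|\le\mathbb E[\|A\|\|E\|]\le R^{1/4}r_m(\Phi)$. Both bounds hold for $\hat A^*E$ as well, because each $\hat\phi_i$ is an embedded measure and satisfies Assumption 3.1. ∎

Subtracting the empirical means multiplies $A$ and $\hat A$ on the right by one orthogonal projector. This cannot increase $\|A^*E\|$ or $\|\hat A^*E\|$, so (15) and Lemma C.1 also hold for centered PCA.
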